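# Distributed Optimization under the Polyak–Łojasiewicz Inequality with Delays: Loss of Fixed-time Guarantees in Dimension $d\ge3$ and a Sharp Hölder Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Without delays, fixed-time distributed optimization extends to team objectives that satisfy only the Polyak–Łojasiewicz (PL) inequality. This paper asks how much of that survives a communication delay. The agents are single integrators that sense their objectives locally. A protocol may be randomized and may use unlimited memory and messages, but it must generate trajectories for all smooth objectives.

We show that in dimension $d\ge3$, under any positive delay and at any speed, no protocol that knows only the PL constant and a bound on the initial gap can guarantee to shrink the initial error bound by a certain absolute factor in a prescribed time. For $d\le2$, any positive accuracy is attainable in just over one network delay.

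We then bound the speeds and give the protocol a sufficiently large bound on a Hölder seminorm of order $\beta\in(0,2]$. For $d\ge3$, the optimal time to reach accuracy $\varepsilon$ is polynomial in $1/\varepsilon$ if $\beta<\beta_*=2(d-2)/(d-1)$, and is $O(\log\log(1/\varepsilon))$ if $\beta>\beta_*$. For $\beta\le\beta_*/2$ and small $\varepsilon$, we determine this time up to constants that do not depend on the delay. For $\beta_*/2<\beta<\beta_*$, the exponent remains open.

**Keywords:** Distributed optimization; Fixed-time convergence; Communication delay; Gradient dominance; Lower bounds

## 1 Introduction

In distributed optimization, $N$ agents cooperate over a network to solve
$$\min_{x\in\mathbb R^d}\ F(x)=\sum_{i=1}^N f_i(x),\tag{1}$$
where $f_i$ is private to agent $i$. Continuous-time protocols for (1) can reach the minimizer within a time that does not depend on the initial condition.

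Garg and Baranwal [7] give such a protocol and observe that it does not need convexity. If $F$ has a unique minimizer and satisfies the PL inequality, their settling-time bound has the same form as under strong convexity. Their links have no delay. One estimator gain is tuned to the rate of change of the local gradients, but no smoothness constant enters the descent law.

Real links have delays, which are known to obstruct finite-time stability [6]. Input delays can be compensated in some fixed-time designs [8]. The question here is what *any* protocol can achieve on PL objectives when information takes time to cross the network.

Earlier lower bounds do not answer it. Arjevani and Shamir [2] and Scaman et al. [12] treat convex objectives, and Bai, Liu and Luo [3] treat smooth PL objectives. These bounds restrict the iterates to certain linear spans, and the dimension grows with the required accuracy. Muehlebach and Jordan [11] bound the rates of a class of centralized continuous-time methods.

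The closest work in fixed dimension concerns stationary points and local search: Vavasis [13], Bubeck and Mikulincer [5], and, with few rounds of queries, Brânzei and Li [4] and Zhou et al. [14]. These papers count point queries and impose no PL condition. A moving agent makes a continuum of queries and reacts to its own measurements instantly.

This paper makes the following contributions, in the model of Section 2.

- For $d\ge3$ and any positive delay, the PL constant and the initial gap give no uniform convergence guarantee, even with unbounded speeds (Theorem 1). The restriction $d\ge3$ is necessary (Proposition 1).
- For $d\ge3$, bounded speeds and a sufficiently large Hölder bound of order $\beta$, the time to reach accuracy $\varepsilon$ drops from polynomial to at most doubly logarithmic as $\beta$ crosses $\beta_*=2(d-2)/(d-1)$. For $\beta\le\beta_*/2$ and small $\varepsilon$, the bounds match up to constants (Corollary 1).
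- For $d\ge3$ and Lipschitz gradients with large condition number $\kappa$, the least speed that shrinks the error bound by a certain absolute factor within $m\ge2$ delays, $m$ fixed, has order $\kappa^{(d-2)/2}$ (Corollary 2). Without delay, the required speed is bounded independently of $\kappa$.

Several ideas are borrowed. Hidden descending paths appear in [13, 5], and trapping a gradient flow between sampled walls is from [5]. Giving alternate links of a chain to two distant agents is from [2, 12]. Comparing a run with runs on truncated instances is a standard device in parallel optimization, as in [10].

**A note on mathematical notations:** The Euclidean norm is $\|\cdot\|$, and $B(p,r)$ is an open ball. The positive constants $c,C$ depend only on $d$ and $\beta$ and may change between occurrences. On a given ball, we write
$$[F]_\beta=\sup_{x\ne x'}\frac{|F(x)-F(x')|}{\|x-x'\|^\beta}\quad(0<\beta\le1),\qquad [F]_\beta=\sup_{x\ne x'}\frac{\|\nabla F(x)-\nabla F(x')\|}{\|x-x'\|^{\beta-1}}\quad(1<\beta\le2).$$

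## 2 Problem Formulation and Preliminaries

### 2.1 Problem statement

There are $N\ge2$ agents with dynamics
$$\dot x_i=u_i,\qquad x_i(0)=0,$$
and locally integrable inputs. An *instance* is a tuple $f=(f_1,\dots,f_N)$ of $C^2$ functions.

**Assumption 1.** The graph is connected and undirected, and each link has a constant positive delay.

Let $\Delta_{ij}$ be the least total delay of a path from $i$ to $j$, with $\Delta_{ii}=0$. The *network delay* is $\Delta=\max_{i,j}\Delta_{ij}$. Number the agents so that $\Delta_{12}=\Delta$.

**Assumption 2 (Local sensing).** A deterministic protocol assigns to every instance $f$ trajectories $x_i^f$ defined for all $t\ge0$, with the following property for all $f,f',i,t$. If, for each $j$, the functions $f_j$ and $f'_j$ agree in a neighborhood of $x_j^f([0,t-\Delta_{ji}])$, then $x_i^{f'}=x_i^f$ on $[0,t]$. Here $[0,\tau]$ is empty for $\tau<0$.

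Thus a change in an objective has no effect until its owner has encountered it and the news has had time to travel. Agents may measure values and derivatives of any order, store everything, and relay everything.

Trajectories must exist whether or not $F$ satisfies the PL inequality, a condition that no agent can check alone. Our lower bounds use this only for $C^\infty$ objectives with bounded Hessians. A randomized protocol is a deterministic one selected by a random seed. Trajectories are assumed jointly measurable in the seed and the instance.

**Assumption 3 (Gradient dominance).** The function $F$ is radially unbounded and has a unique minimizer $x^*$, with value $F^*$. For known $\mu,R>0$,
$$\tfrac12\|\nabla F(x)\|^2\ge\mu\,(F(x)-F^*)\ \text{ for all }x,\qquad F(0)-F^*\le\tfrac12\mu R^2 .$$

**Assumption 4 (Speed and regularity).** The inputs satisfy $\|u_i\|\le V$ on every instance. For known $\beta\in(0,2]$ and $H\ge\mu R^{2-\beta}$, the team objective satisfies $[F]_\beta\le H$ on $B(0,6R)$.

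Assumptions 1 and 2 hold throughout. Assumption 4 is used only where stated.

**Problem 1.** Given $\varepsilon,t>0$, design a protocol such that, on every instance satisfying the stated assumptions, $\max_i\|x_i(t)-x^*\|\le\varepsilon$ with probability at least $1/2$.

This asks for much less than fixed-time convergence, since the initial gap is bounded and an error is allowed.

Under Assumptions 3 and 4, let $T(\varepsilon)$ be the infimum of the times $t$ for which Problem 1 is solvable. Our bounds on it involve the length
$$\Lambda(r)=r\left(\frac{H}{\mu r^{2-\beta}}\right)^{(d-2)/\beta}=\left(\frac H\mu\right)^{(d-2)/\beta}r^{-\nu},\qquad \nu=\frac{2(d-2)}\beta-(d-1).\tag{2}$$
Note that $\nu>0$ exactly when $\beta<\beta_*$.

### 2.2 Preliminaries

We use two known facts.

**Lemma 1 (see [9, Theorem 2 and its proof]).** *Under Assumption 3, the unit-speed steepest-descent curve from $x$ ends at $x^*$ and has length at most $\sqrt{2(F(x)-F^*)/\mu}$. Hence $\|x^*\|\le R$ and $\|\nabla F(x)\|\ge\mu\|x-x^*\|$.*

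Indeed, $\sqrt{F-F^*}$ decreases along this curve at rate at least $\sqrt{\mu/2}$.

**Lemma 2 ([1]).** *If an isolated critical point of a $C^1$ function $F$ on $\mathbb R^d$ is a local minimizer, then the Brouwer index of $\nabla F$ at that point is $1$.*

**Remark 1.** With zero delays, the agents can share their gradients and follow the curve of Lemma 1 together. At speed $V$ they reach $x^*$ by time $R/V$, whatever the value of $H$. The dependence on $H$ in the bounds below is therefore caused by the delay.

## 3 Main results

Let $d\ge3$. We first cut a narrow winding valley into a convex function, keeping a PL constant that does not depend on the valley's width. We then give alternate pieces of the valley to agents 1 and 2. An agent can follow its own piece, but it needs a message from the other agent to learn where its next piece begins. Searching for that piece is unlikely to succeed, because a curve in dimension at least three rarely meets a thin random tube.

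### 3.1 A gradient-dominated objective with a narrow valley

Write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$. Fix a smooth function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$, and $0\le\sigma'\le2$. Fix a smooth convex function $\chi$ with $\chi(v)=1-v$ for $v\le1/2$ and $\chi(v)=0$ for $v\ge3/2$.

For $a\in(0,1/2]$, define a scale function and a depth function by
$$q(s)=a+\int_{-\infty}^s\sigma(u/a-1)\,\sigma(2-u)\,du,$$
$$b(s)=10(s+2a)(8+2a-s)\,\sigma(s/a+2)\,\sigma(6-s).$$
The following properties are read off from the formulas.

- The function $q$ equals $a$ on $(-\infty,a]$ and is constant on $[2,\infty)$. Also $0\le q'\le1$ and $\frac12\min\{s,1\}\le q(s)\le\min\{2,\max\{a,s\}\}$.
- The function $b$ is supported in $[-2a,6]$. It is nondecreasing for $s\le4$ and nonincreasing for $s\ge4$.
- On $[-a,5]$, we have $b'=20(4-s)$ and $b\ge30q$.
- Everywhere, $0\le b\le250$, $b\le Cq$ and $|b'|\le C$.

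Call smooth functions $\gamma:\mathbb R\to\mathbb R^{d-1}$ and $w:\mathbb R\to(0,\infty)$ *admissible* if both are constant on $(-\infty,a]$ and on $[2,\infty)$, and
$$\gamma(a)=0,\qquad\|\gamma'\|\le\tfrac14,\qquad w\le10^{-3}q,\qquad|w'|\le10^{-3}.$$
They are the center line and the width of the valley. Set
$$F_0(x)=\tfrac12\|x\|^2+\sqrt{\tfrac14w(0)^2+\|x\|^2},\qquad P(x)=b(s)\,\chi\!\left(\frac{\|y-\gamma(s)\|^2}{w(s)^2}\right).\tag{3}$$
The function $P$ is supported in the tube
$$U=\{(s,y):-2a\le s\le6,\ \|y-\gamma(s)\|\le2w(s)\}.$$

**Lemma 3 (Uniform PL constant).** *For every admissible pair, $F=F_0-P$ is smooth and radially unbounded. It satisfies the PL inequality with constant $10^{-4}$, and $F(0)-F^*\le251$. Its minimizer $(s^*,y^*)$ is unique, with $s^*\ge3$ and $\|y^*-\gamma(2)\|\le0.002$.*

The proof is in Appendix A.

Given $\varepsilon\le10^{-6}R$, we will rescale the local objectives by
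$$f_i(x)\ \longmapsto\ 10^4\mu\rho^2f_i(x/\rho),\qquad\rho=100\varepsilon.\tag{4}$$
By Lemma 3, the rescaled team objective satisfies Assumption 3. Dividing trajectories by $\rho$ turns a protocol for the rescaled instances into one for the unscaled instances. Accuracy $\varepsilon$ becomes $1/100$, and speed $V$ becomes $V/\rho$.

### 3.2 Dividing the valley between two agents

Fix $n\ge1$ and breakpoints $a=s_0<s_1<\dots<s_{2n}=1$, and let $s_{2n+1}=2$. We use two choices for $0\le k\le 2n$:
$$\text{uniform: }s_k=\tfrac12+\tfrac{k}{4n},\qquad\qquad\text{geometric: }s_k=2^{k-2n}.$$
Let $\sigma_k(s)=\sigma\big((s-s_{k-1})/(s_k-s_{k-1})\big)$ for $1\le k\le2n+1$, and let $\sigma_0=1$ and $\sigma_{2n+2}=0$.

Draw $\xi_1,\dots,\xi_{n+1}$ independently and uniformly from the unit ball of $\mathbb R^{d-1}$. For $1\le j\le n+1$, put $h_j=s_{2j-1}-s_{2j-2}$, and define
$$\gamma=\sum_{j=1}^{n+1}\frac{h_j}8\,\xi_j\,\sigma_{2j-1},\qquad P_j=(\sigma_{2j-2}-\sigma_{2j})\,P.$$
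This $\gamma$ is admissible, and $\sum_jP_j=P$. The width $w$ will be admissible and nonrandom.

Let $I_j=[s_{2j-3},s_{2j}]$, with the conventions $s_{-1}=-2a$ and $s_{2n+2}=6$. The piece $P_j$ is supported in the compact set $U_j=U\cap\{s\in I_j\}$. Two properties matter:

- **(P1)** $P_j$ and $U_j$ depend only on $\xi_1,\dots,\xi_j$.
- **(P2)** For $j\ge2$ and $s\in I_j$, the vector $\gamma(s)-h_{j-1}\xi_{j-1}/8$ does not depend on $\xi_{j-1}$.

The owner of piece $j$ is agent $o(j)$, where $o(j)=1$ for odd $j$ and $o(j)=2$ for even $j$. For $0\le k\le n+1$, define the instance $f^k$ by
$$f_i^k=\frac{F_0}N-\sum_{j\le k,\ o(j)=i}P_j.$$
The hard instance is $f^{n+1}$, whose team objective is $F_0-P$.

Fix a protocol, and let $X_i^k$ be the trajectory of agent $i$ on $f^k$. Put $\tau_j=(j-2)\Delta$. For $2\le j\le n+1$, let $\Gamma_j$ be the path $X^{j-2}_{o(j)}$ restricted to $[0,\tau_j]$.

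**Lemma 4 (One piece per delay).** *Let $n=\lceil t/\Delta\rceil$. For $2\le j\le n+1$, let $w_j<h_{j-1}/2$ be an upper bound for $w$ on $I_j$, and put*
$$\Pi_j=32^{d-1}\,w_j^{d-2}/h_{j-1}^{d-1}.$$
*Let $\pi$ be the probability, over the seed and $\xi$, that on $f^{n+1}$ all agents are within $1/100$ of the minimizer at time $t$. Then:*

*(a) $\ \pi\le\frac1{16}+\sum_{j=2}^{n+1}\mathbb E\min\{1,\ \Pi_j\operatorname{length}(\Gamma_j)\}$.*

*(b) If $w_j$ is nondecreasing in $j$, and in every run each agent travels at most $\ell$ by time $t$, then $\pi\le\frac1{16}+2\ell\max_j\Pi_j$.*

*Proof.* Let $A_j$ be the event that $X^{j-1}_{o(j)}$ avoids $U_j$ during $[0,\tau_j]$. The event $A_1$ is certain, because $\tau_1<0$. Let $\mathcal E_j=A_1\cap\dots\cap A_j$, with $\mathcal E_0$ certain. By (P1), $\mathcal E_j$ is determined by the seed and $\xi_1,\dots,\xi_j$.

The instances $f^{j-1}$ and $f^j$ differ only in the objective of agent $o(j)$, and only on $U_j$. So on $A_j$, Assumption 2 gives
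$$X^j_{o(j)}=X^{j-1}_{o(j)}\ \text{ on }[0,\tau_j],\qquad X^j_{o(j+1)}=X^{j-1}_{o(j+1)}\ \text{ on }[0,\tau_{j+1}].\tag{5}$$

*Step 1: no piece is found early.* On $\mathcal E_{n+1}$, we have $X^{n+1}_{o(n+2)}(t)=X^n_{o(n+2)}(t)$, because $t\le\tau_{n+2}$. The latter point does not depend on $\xi_{n+1}$. By Lemma 3, success then requires $\gamma(2)$ to lie within $0.012$ of its $y$-component. Since $h_{n+1}=1$, this confines $\xi_{n+1}$ to a ball of radius less than $1/4$. Therefore
$$\pi\le\tfrac1{16}+\sum_{j=2}^{n+1}\mathbb P(\mathcal E_{j-1}\setminus A_j).\tag{6}$$

*Step 2: the chance of finding a piece early.* On $\mathcal E_{j-1}\setminus A_j$, the event $\mathcal E_{j-2}$ holds, and (5) at index $j-1$ shows that $\Gamma_j$ meets $U_j$. Condition on the seed and $\xi_1,\dots,\xi_{j-2}$. This determines both $\Gamma_j$ and $\mathcal E_{j-2}$.

Let $I_j^+$ be the closed $w_j$-neighborhood of $I_j$, and let $L_j$ be the length traveled by $\Gamma_j$ in the slab $\{s\in I_j^+\}$.

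Suppose a fixed point $(s,y)$ is within $w_j$ of $U_j$. Then $s\in I_j^+$ and $\|y-\gamma(\bar s)\|\le4w_j$, where $\bar s$ is the point of $I_j$ nearest to $s$. By (P2), this has probability at most $(32w_j/h_{j-1})^{d-1}$. Integrating along $\Gamma_j$, the expected length that it travels within $w_j$ of $U_j$ is at most $w_j\Pi_jL_j$.

The path starts at the origin, whose distance from $U_j$ is at least $s_{2j-3}\ge h_{j-1}>w_j$. So if it meets $U_j$, it travels at least $w_j$ in that neighborhood. Markov's inequality gives
$$\mathbb P(\mathcal E_{j-1}\setminus A_j)\le\mathbb E\big[\mathbf 1_{\mathcal E_{j-2}}\min\{1,\Pi_jL_j\}\big].\tag{7}$$
With (6), this proves (a).

*Step 3: summing the lengths.* For $j\ge4$, equation (5) at indices $j-3$ and $j-2$ shows that $\Gamma_{j-2}$ is an initial part of $\Gamma_j$ on $\mathcal E_{j-2}$. Hence, for each parity of $j$, the paths $\Gamma_j$ for which $\mathcal E_{j-2}$ holds are initial parts of one path. That path has length at most $\ell$, since $\tau_{n+1}<t$.

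The gap between $I_j$ and $I_{j+2}$ is $h_{j+1}>2w_{j+2}\ge w_j+w_{j+2}$, so slabs of equal parity are disjoint. Thus $\sum_j\mathbf 1_{\mathcal E_{j-2}}L_j\le2\ell$, and (b) follows from (6) and (7). ∎

### 3.3 Arbitrary speeds

**Theorem 1 (No uniform convergence).** *Let $d\ge3$. For every protocol and all $\mu,R,t>0$, there is a $C^\infty$ instance satisfying Assumption 3 on which*
$$\mathbb P\Big(\max_i\|x_i(t)-x^*\|>10^{-6}R\Big)\ge\tfrac34.$$
*No bound on the speeds is assumed.*

*Proof.* Apply (4) with $\varepsilon=10^{-6}R$. Take $n=\lceil t/\Delta\rceil$, the uniform breakpoints, and
$$w=w_1+\sum_{j=1}^n(w_{j+1}-w_j)\,\sigma_{2j-1},\qquad \frac{10^{-4}}n=w_1\ge w_2\ge\dots\ge w_{n+1}>0.$$
This width is admissible, since $q\ge1/2$ and $|w'|\le8nw_1$. Also $w\le w_j<h_{j-1}/2$ on $I_j$ for $j\ge2$.

Choose $w_2,\dots,w_{n+1}$ in order. The instance $f^{j-2}$ involves only $w_1,\dots,w_{j-1}$. So the length of $\Gamma_j$ is a finite random variable whose law is fixed before $w_j$ is chosen. Because $d\ge3$, we have $\Pi_j\to0$ as $w_j\to0$. By dominated convergence, we can make the $j$-th term in Lemma 4(a) at most $1/(8n)$.

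Then $\pi\le3/16$. Some value of $\xi$ therefore gives success probability at most $3/16$ over the seed. ∎

The condition on the dimension cannot be dropped.

**Proposition 1.** *If $d\le2$, then under Assumption 3 alone, Problem 1 has a deterministic solution for all $\varepsilon>0$ and $t>\Delta$.*

*Proof.* Let $d=2$, and cover the closure of $B(0,R)$ by a finite grid of squares of diameter $\varepsilon$. All agents traverse the edges in time $(t-\Delta)/2$, relay their gradients, and wait $\Delta$. If $\nabla F$ vanishes on an edge, they have found $x^*$. Otherwise, by Lemma 2, its winding number is $1$ around the square containing $x^*$ and $0$ around every other square. They move to the point or square so identified in the remaining time.

For $d=1$, they traverse $[-R,R]$ and locate the zero of $F'$. If the data contradict Assumption 3, they stay where they are. ∎

### 3.4 Bounded speed and known regularity

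A Hölder bound limits how narrow a valley of given depth can be. We take the narrowest one that it allows.

**Lemma 5 (Regularity).** *Let $w=\omega q^{1/\beta}$ with $0<\omega\le c$. If $\beta>1$, suppose that the breakpoints are uniform and $n\omega\le1$. Then $w$ is admissible, and on $B(0,r)$ with $r\ge1$,*
$$[F_0-P]_\beta\le C\,(\omega^{-\beta}+r^{2-\beta}).$$

The proof is in Appendix B.

**Theorem 2 (Lower bound).** *Let $d\ge3$. There are $c,C>0$ such that the following holds whenever $H\ge C\mu R^{2-\beta}$ and $\varepsilon\le10^{-6}R$. If Problem 1 is solvable at time $t$ under Assumptions 3 and 4, then*
$$Vt\,\lceil t/\Delta\rceil^{d-1}\ge c\,\Lambda(\varepsilon).\tag{8}$$
*If moreover $\beta\le\beta_*/2$, then, however small $\Delta>0$ is,*
$$Vt\ge c\,\Lambda(\varepsilon).\tag{9}$$

*Proof.* Apply (4), and take $w=\omega q^{1/\beta}$ with
$$\omega=\big(C_1\mu\rho^{2-\beta}/H\big)^{1/\beta}.$$
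Whenever Lemma 5 applies, the rescaled team objective has seminorm at most $CH/C_1+C\mu R^{2-\beta}$ on $B(0,6R)$. Choose $C_1$ large, and then the constant in the hypothesis on $H$ large. This makes the seminorm at most $H$, and makes $\omega$ as small as Lemma 5 requires.

Let $\ell=Vt/\rho$. If $\ell<1$, the protocol fails on any instance with $n=1$ and uniform breakpoints, since $s^*\ge3$. So assume $\ell\ge1$. By (2),
$$\ell\,\omega^{d-2}\le C\,Vt/\Lambda(\varepsilon).\tag{10}$$
Take $n=\lceil t/\Delta\rceil$ and $w_j=\max_{I_j}w$, which is nondecreasing in $j$.

Suppose that (8) fails for a small $c$, and use the uniform breakpoints. By (10), $\ell\omega^{d-2}n^{d-1}$ is small, and hence so is $n\omega$. Thus Lemma 5 applies, and $w_j\le C\omega<h_{j-1}/2$. Since $\Pi_j\le C\omega^{d-2}n^{d-1}$, Lemma 4(b) gives $\pi<1/2$. The protocol therefore fails on some instance.

Now suppose that $\beta\le\beta_*/2$ and that (9) fails for a small $c$. Use the geometric breakpoints, which Lemma 5 allows because $\beta<1$. On $I_j$ we have $q\le16h_{j-1}$. Hence $w_j\le0.016\,h_{j-1}$ by admissibility, and $w_j\le C\omega h_{j-1}^{1/\beta}$. So
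$$\Pi_j\le C\omega^{d-2}\,h_{j-1}^{(d-2)/\beta-(d-1)}\le C\omega^{d-2},$$
because $h_{j-1}\le1$ and its exponent is nonnegative. This bound does not involve $n$. By (10) and Lemma 4(b), again $\pi<1/2$. ∎

## 4 A trapping protocol

We now show that travel of order $\Lambda(r)$ and a single delay suffice to gain a constant factor at scale $r$. Let $d\ge3$, and let Assumptions 3 and 4 hold. Following [5], the agents sample walls that a descent curve must cross.

Call $(p,\rho,\Omega)$ a *trap* if $\Omega$ is open and
$$\|p-x^*\|\le\rho,\qquad B(p,5\rho)\subset\Omega\subset B(p,6\rho),\qquad F\ge F(p)-\mu\rho^2\ \text{ on }\partial\Omega.$$
By Assumption 3 and Lemma 1, $(0,R,B(0,5R))$ is a trap. Every later trap will have $\rho\le R/7$, so $B(p,6\rho)\subset B(0,6R)$ throughout.

**Algorithm 1 (One stage).** The input is a trap $(p,\rho,\Omega)$, with all agents at $p$, and a target radius $r\le\rho/7$.

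1. Form a grid of cubes of diameter $r/4$ with a vertex at $p$. Let $W$ be the union of their faces, intersected with $\overline\Omega$.
2. Put $\eta=\mu r^2/50$ and $\delta=(\eta/H)^{1/\beta}$. All agents traverse at speed $V$ a common curve in $\overline{B(p,6\rho)}$ that passes within $\delta$ of every point of $W$. They relay their gradients and wait $\Delta$.
3. From these data, each agent computes the same function $\hat F$ with $|\hat F-(F-F(p))|\le\eta$ on $W$.
4. Let $\phi(x)=\frac\mu4\max\{0,\|x-p\|-2\rho\}^2$. By a common rule, the agents choose $p'\in W$ that minimizes $\hat F+\phi$ to within $\eta$, and move there.
5. Return $(p',r,\Omega')$, where $\Omega'$ is the interior of the union of the closed grid cubes that meet $B(p',5r)$.

**Lemma 6 (Shrinking a trap).** *Algorithm 1 returns a trap and can be run in time*
$$\Delta+C(\rho/r)^d\,\Lambda(r)/V.$$

*Proof. Time.* At most $C\rho/r$ grid hyperplanes meet $B(p,6\rho)$. Since $\delta\le r$, each of these sections lies within $\delta$ of a family of $C(\rho/\delta)^{d-2}$ parallel segments of length $12\rho$. Join all the segments, starting from $p$, by links of length at most $C\rho$. Then project the curve onto the closed ball, which increases neither its length nor its distance to any point of $W$. Including the final move, the length is at most
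$$C\,\frac\rho r\,\rho\left(\frac\rho\delta\right)^{d-2}\le C\left(\frac\rho r\right)^d\Lambda(r).$$

Integrating $\nabla F$ gives $F-F(p)$ along the curve. To estimate it at a point of $W$, use the value at a nearest curve point if $\beta\le1$, and the first-order Taylor polynomial there if $\beta>1$. The error is at most $H\delta^\beta=\eta$, as step 3 requires.

*Location of $p'$.* Let $\Phi=F+\phi$. Since $p\in W$,
$$\Phi(p')\le\min_W\Phi+3\eta\le\Phi(p)+3\eta.\tag{11}$$
On $\partial\Omega$ we have $\phi\ge\frac94\mu\rho^2$, so $\Phi\ge\Phi(p)+\frac54\mu\rho^2>\Phi(p')$ there.

By Lemma 1, $\|\nabla\phi(x)\|\le\frac\mu2\|x-x^*\|\le\frac12\|\nabla F(x)\|$. Therefore $\Phi$ decreases at rate at least $\frac\mu2\|x-x^*\|$ along the unit-speed steepest-descent curve of $F$ from $p'$. In particular, that curve stays in $\Omega$.

Suppose that $\|p'-x^*\|>r$. Consider the arc between the first times at which the curve is at distance $r/4$ and $r/2$ from $p'$. Its endpoints are at least $r/4$ apart, so it does not lie in an open grid cube. It therefore contains a point of $W$. Up to that point, the curve has traveled at least $r/4$ while staying at least $r/2$ from $x^*$. Hence $\Phi$ has dropped by at least $\mu r^2/16>3\eta$, contradicting (11). So $\|p'-x^*\|\le r$.

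*The new trap.* By construction, $B(p',5r)\subset\Omega'\subset B(p',6r)$. Every point of $\overline{\Omega'}$ is within $\rho+7r\le2\rho$ of $p$. Thus $\phi$ vanishes on $\overline{\Omega'}$, and $\partial\Omega'\subset W$. By (11), $F\ge F(p')-3\eta\ge F(p')-\mu r^2$ on $\partial\Omega'$. ∎

**Theorem 3 (Upper bound).** *Let $d\ge3$, $\varepsilon\le R/7$ and $k=\lceil\log_7(R/\varepsilon)\rceil$. Under Assumptions 3 and 4, deterministic protocols achieve*
$$T(\varepsilon)\le\begin{cases}k\Delta+C\Lambda(\varepsilon)/V,&\beta<\beta_*,\\ k\,(\Delta+C\Lambda(R)/V),&\beta=\beta_*,\\ C\Delta\log(k+1)+C\Lambda(R)/V,&\beta>\beta_*.\end{cases}$$

*Proof.* If $\beta\le\beta_*$, run $k$ stages with radii $r_j=7^{-j}R$. When $\nu>0$, the lengths $\Lambda(r_j)$ increase geometrically and sum to at most $C\Lambda(\varepsilon)$. When $\nu=0$, each equals $\Lambda(R)$.

If $\beta>\beta_*$, put $\theta=|\nu|/(2d)$ and $r_j=7^{-\alpha_j}R$, where $\alpha_0=0$ and $\alpha_{j+1}=1+(1+\theta)\alpha_j$. Then
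$$(r_j/r_{j+1})^d\,\Lambda(r_{j+1})\le7^{\,d-|\nu|\alpha_j/2}\Lambda(R).$$
Since $\alpha_j\ge j$, these terms sum to at most $C\Lambda(R)$. Since $\alpha_j\ge(1+\theta)^{j-1}$ for $j\ge1$, at most $C\log(k+1)$ stages are needed. ∎

## 5 Sharpness of the bounds

In this section $d\ge3$, Assumptions 3 and 4 hold, and $H\ge C\mu R^{2-\beta}$ as in Theorem 2. Combining Theorems 2 and 3 gives the threshold.

**Corollary 1.** *As $\varepsilon\to0$ with all other parameters fixed, $T(\varepsilon)$ satisfies the following bounds.*

| Regularity | Time to reach accuracy $\varepsilon$ |
|---|---|
| $0<\beta\le\beta_*/2$ | $\Theta(\varepsilon^{-\nu})$ |
| $\beta_*/2<\beta<\beta_*$ | $\Omega(\varepsilon^{-\nu/d})$ and $O(\varepsilon^{-\nu})$ |
| $\beta=\beta_*$ | $O(\log(1/\varepsilon))$ |
| $\beta_*<\beta\le2$ | $O(\log\log(1/\varepsilon))$ |

*In the first row, $c\Lambda(\varepsilon)/V\le T(\varepsilon)\le C\Lambda(\varepsilon)/V$ for all sufficiently small $\varepsilon$.*

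In fixed-time design, one sets a deadline and raises the gains to meet it. The next result gives the speed that this requires.

**Corollary 2.** *Let $V^*$ be the infimum of the speeds for which Problem 1 is solvable at time $t=m\Delta$. Suppose that either*

*(i) $\varepsilon=10^{-6}R$ and $m\ge2$ is an integer, or*

*(ii) $\beta<\beta_*$, $\varepsilon\le10^{-6}R$ and $m=2\lceil\log_7(R/\varepsilon)\rceil$.*

*Then*
$$c\,m^{-d}\,\Lambda(\varepsilon)/\Delta\ \le\ V^*\ \le\ C\,\Lambda(\varepsilon)/\Delta.$$

*Proof.* The lower bound is (8). The upper bound follows from one stage of Algorithm 1 with $r=\varepsilon$ in case (i), and from Theorem 3 in case (ii). ∎

Thus, for the logarithmic deadline in (ii), the speed exponent $\nu$ is sharp in the whole range $\beta<\beta_*$.

**Example 1 (Lipschitz gradients).** For $\beta=2$ and $\kappa=H/\mu$, case (i) with fixed $m$ gives $V^*=\Theta(\kappa^{(d-2)/2}R/\Delta)$. By Remark 1, speed $R/t$ would suffice without delay.

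**Example 2 (Bounded gradients).** For $\beta=1$ and $d\ge4$, we have $\nu=d-3>0$, so PL objectives require time polynomial in $1/\varepsilon$. For strongly convex objectives with bounded gradients, the ellipsoid method with one exchange per step needs only time $O(\log(1/\varepsilon))$. A delay thus separates exponentially the two classes for which [7] obtains the same delay-free guarantee.

## 6 Conclusions

In dimension at least three, the PL constant and the initial gap give locally sensing agents no uniform convergence guarantee under any positive delay. A Hölder bound restores a guarantee, and at bounded speed the order $\beta_*=2(d-2)/(d-1)$ separates polynomial time from at most doubly logarithmic time. We have not determined the time exponent for $\beta_*/2<\beta<\beta_*$, and we do not claim that the last two rows of Corollary 1 are optimal.

## Appendix A: Proof of Lemma 3

Write $z=y-\gamma(s)$, $v=\|z\|^2/w^2$ and $w_0=w(0)/2$. Then $\nabla F_0=Mx$, where $M=1+(w_0^2+\|x\|^2)^{-1/2}$. Hence
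$$\|x\|\le\|\nabla F_0\|\le\|x\|+1,\qquad\|\nabla F_0\|\ge1/\sqrt2\ \text{ if }\|x\|\ge w_0.\tag{12}$$

On $U$ we have $\|y\|\le1$. There, define $e=(1,\ \gamma'+w'z/w)$. Its $y$-component has norm at most $1/2$, so $\|e\|\le6/5$. The derivative of $v$ in direction $e$ is zero. Therefore
$$\langle\nabla F,e\rangle=\langle\nabla F_0,e\rangle-b'\chi(v),\qquad\nabla_yF=My+\frac{2b\,|\chi'(v)|}{w^2}\,z.\tag{13}$$

If $x\in U$ and $|s|\ge a$, then $\|y\|\le|s|/2$, so $|s|\ge2\|x\|/\sqrt5$. With (12), this gives
$$\operatorname{sign}(s)\,\langle\nabla F_0,e\rangle\ge\tfrac34M|s|\ge\tfrac25.\tag{14}$$

We claim that $\|\nabla F\|\ge1/4$ outside $Q=\{3\le s\le4,\ v\le1/2\}$.

*Case 1: $x\notin U$.* Here $\nabla F=\nabla F_0$ and $\|x\|\ge w_0$, so (12) applies.

*Case 2: $x\in U$, with $s\le-a$ or $s\ge4$.* Here $sb'\le0$. By (13) and (14), $|\langle\nabla F,e\rangle|\ge2/5$.

*Case 3: $x\in U$, $-a\le s\le3$ and $v\le1/2$.* Here $b'\chi(v)\ge10$, while $|\langle\nabla F_0,e\rangle|\le\frac65(\sqrt{10}+1)<6$. So $\langle\nabla F,e\rangle<-4$.

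*Case 4: $x\in U$, $-a\le s\le4$ and $v>1/2$.* If $b|\chi'(v)|/w\ge3$, then (13) and $\|My\|\le2$ give $\|\nabla_yF\|\ge3\sqrt2-2$.

Otherwise $|\chi'(v)|<3w/b\le10^{-4}$. Convexity of $\chi$ gives $\chi(v)\le|\chi'(v)|$ for $v\ge1/2$. As $|b'|\le90$ on this range, $|b'\chi(v)|\le0.01$. There are two subcases.

- If $s\ge a$, then (13) and (14) give $\langle\nabla F,e\rangle\ge0.39$.
- If $|s|\le a$, then $z=y$ and $e=(1,0)$. By (13), $\|\nabla_yF\|\ge\|\nabla_yF_0\|$ and $|\partial_sF-\partial_sF_0|\le0.01$. Since $\|x\|\ge\|z\|>w_0$, (12) gives $\|\nabla F\|\ge1/\sqrt2-0.01$.

This proves the claim.

On $Q$ the functions $\gamma$ and $w$ are constant, so $Q$ is convex. There $-P=-b(1-v)$, with $b\ge150$, $|b'|\le20$ and $b''=-20$. Take a direction $(\dot s,\dot y)$ and put $Y=\|\dot y\|/w$. The second derivative of $-P$ in this direction is
$$20(1-v)\dot s^2+\frac{4b'\dot s\,\langle z,\dot y\rangle}{w^2}+2bY^2\ \ge\ 10\dot s^2-57|\dot s|Y+300Y^2\ \ge\ 0.$$
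So $F$ is $1$-strongly convex on $Q$.

Since $P$ is bounded, $F$ is radially unbounded and has a minimizer. By the claim, every minimizer lies in $Q$. The minimizer is therefore unique and has the stated location. Strong convexity also gives $\frac12\|\nabla F\|^2\ge F-F^*$ on $Q$.

Everywhere,
$$F-F^*\le F_0+250\le\tfrac12\|x\|^2+\|x\|+251.$$
In particular, $F(0)-F^*\le251$. If $x\notin Q$ and $\|x\|\le7$, then $F-F^*\le283$ and $\frac12\|\nabla F\|^2\ge1/32$. If $\|x\|>7$, then $x\notin U$, so $\|\nabla F\|\ge\|x\|$, while $F-F^*\le6\|x\|^2$. In each case the PL inequality holds with constant $10^{-4}$. ∎

## Appendix B: Proof of Lemma 5

We have $q^{1/\beta-1}\le C$, because $q\le2$, and $q\ge1/2$ when $\beta>1$. So $w/q$ and $|w'|$ are at most $C\omega$, and $w$ is admissible for small $\omega$. By (3),
$$0\le P\le Cq,\qquad\|\nabla P\|\le Cq/w,\qquad q=(w/\omega)^\beta.$$

*The case $\beta\le1$.* Take two points at distance $\delta$, with first coordinates $s\ge s'$. If $\delta\ge w(s)$, their values of $P$ differ by at most $Cq(s)\le C\omega^{-\beta}\delta^\beta$.

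If $\delta<w(s)$, then $q$ stays within a factor $2$ of $q(s)$ on the segment joining them. The values then differ by at most
$$Cq(s)\,\frac{\delta}{w(s)}\le Cq(s)\left(\frac{\delta}{w(s)}\right)^\beta=C\omega^{-\beta}\delta^\beta.$$
Finally, (12) gives $[F_0]_\beta\le Cr^{2-\beta}$ on $B(0,r)$.

*The case $\beta>1$.* Now $a=1/2$, so $c\omega\le w\le C\omega$, $|w''|\le C\omega$ and $|b''|\le C$. Also $\|\gamma''\|\le Cn\le C/\omega$. Differentiating (3) gives
$$\|\nabla P\|\le C/\omega,\qquad\|\nabla^2P\|\le C/\omega^2.$$
The square-root term of $F_0$ obeys the same two bounds. For each of these two functions, the gradients at points a distance $\delta$ apart differ by at most
$$C\min\{\omega^{-1},\ \omega^{-2}\delta\}\le C\omega^{-\beta}\delta^{\beta-1}.$$
The remaining term $\frac12\|x\|^2$ has seminorm at most $(2r)^{2-\beta}$. ∎

## References

[1] H. Amann. A note on degree theory for gradient mappings. *Proceedings of the American Mathematical Society* 85 (1982), 591–595.

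[2] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015. arXiv:1506.01900.

[3] Y. Bai, Y. Liu, and L. Luo. On the complexity of finite-sum smooth optimization under the Polyak–Łojasiewicz condition. 2024. arXiv:2402.02569.

[4] S. Brânzei and J. Li. The query complexity of local search and Brouwer in rounds. *COLT*, 2022.

[5] S. Bubeck and D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.

[6] D. Efimov, A. Polyakov, E. Fridman, W. Perruquetti, and J.-P. Richard. Comments on finite-time stability of time-delay systems. *Automatica* 50 (2014), 1944–1947.

[7] K. Garg and M. Baranwal. Accelerating distributed optimization via fixed-time convergent flows: Extensions to non-convex functions and consistent discretization. arXiv:1905.10472.

[8] R. Geng, Q. Zhang, F. Wang, and N. Li. Event-triggered distributed fixed-time optimization for multi-agent system with input time delays over directed networks. *Nonlinear Analysis: Modelling and Control*, 2026. doi:10.15388/namc.2026.31.47916.

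[9] H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016, 795–811.

[10] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10 (1994), 451–463.

[11] M. Muehlebach and M. I. Jordan. Continuous-time lower bounds for gradient-based algorithms. 2020. arXiv:2002.03546.

[12] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017. arXiv:1702.08704.

[13] S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization* 3 (1993), 60–80.

[14] H. Zhou, A. Han, A. Takeda, and M. Sugiyama. The adaptive complexity of finding a stationary point. *COLT*, 2025.
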